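# ZIPPERING ON FINITE TASK SETS: GENERIC GELU AND SOFTPLUS NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On how many inputs can one network copy another's output without copying its internal computation? *Zippering* theorems pass from terminal agreement to agreement of hidden units, but their original form needs a continuum of inputs and regularity of both networks. We prove zippering on finite task sets. Fix any finite or countable set of inputs and a GELU multilayer perceptron $A$ with $N$ hidden units. Fix an architecture $B$ built from arithmetic, square roots, exponentials, logarithms and $M$ GELU gates, with $P$ parameters. For almost all weights of $A$ and all weights of $B$, there are at most $P\max\{1,M-N+2\}$ inputs on which $B$ matches the output of $A$ without reproducing every gate of $A$ up to sign. The matching may depend on the input. The bound extends to the last-position gates of pre-LayerNorm GELU transformers on discrete token sequences of a common length. Over general architectures it is sharp up to replacing $P$ by $P-1$. When $B$ is a GELU perceptron with at most $N$ units, agreement on any $3P+2$ of the inputs forces a single matching and determines all weights beyond the first layer. For Softplus, the same holds with $(3N+2)P+2$ inputs that are affinely independent over $\mathbb Q$, as samples from any atomless distribution almost surely are. We also prove approximate versions for bounded weights.

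## 1 INTRODUCTION

Independently trained networks often contain similar individual units (Li et al., 2015; Khosla et al., 2024). Anonymous (2026) explains this through *zippering*: if two minimal ReLU or Softplus networks agree at a terminal layer, and each backward comparison is regular, then their hidden units agree (see also Yamins & Nayebi, 2026). The proofs recognize a unit by its kinks or complex singularities as a function of the input. They therefore need agreement on a continuum of inputs.

Many tasks supply no such continuum. Datasets are finite, text is discrete, and two models may encode the same stimulus differently. On a finite set, a large enough network can memorize another's outputs and share nothing with it. How much agreement can memorization account for, and what must the remaining agreement be made of?

We answer this by varying the weights instead of the input. The task set is fixed first, the weights of a reference network $A$ are generic, and the weights of a competitor $B$ are arbitrary. We prove two sets of results:

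1. **Gate recurrence on arbitrary task sets.** Suppose $A$ has $N$ GELU gates per stimulus that influence its output and are not shared with other stimuli. Suppose $B$ has $M$ gates and $P$ parameters. With at most $P\max\{1,M-N+2\}$ exceptions, wherever $B$ matches the output, it also reproduces those gates up to sign, together with their first-order effects on the output. The depth, wiring and input encoding of $B$ are unrestricted, provided they are fixed before the weights of $A$ are drawn (Theorem 1).
2. **Zippering from finitely many inputs.** If $A$ and $B$ are perceptrons and $B$ has no more units than $A$, the stimulus-wise matches merge into one permutation per layer. For GELU, any $3P+2$ distinct inputs suffice. For Softplus, $(3N+2)P+2$ inputs suffice if they are affinely independent over $\mathbb Q$ (Theorem 2).

Both results have approximate versions for bounded weights (Theorem 3). Only one terminal coordinate needs to agree, and we assume no minimality, Jacobian regularity or general position of collisions.

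## 2 Related work

**Identifiability from a continuum of inputs.** The full input–output map determines nondegenerate tanh networks (Fefferman & Markel, 1993; Vlačić & Bölcskei, 2021) and open sets of ReLU networks (Grillo & Montúfar, 2026), up to symmetry. Our starting point is the exact zippering theorem of Anonymous (2026, Thm. 1 and Supp. Thm. 6). Its generic form (Supp. Cor. 5) assumes Jacobian regularity and a general-position condition. For generic Softplus and GELU networks, we replace its continuum of inputs by a finite set and remove these assumptions.

**Identifiability from samples.** In an analytic family with $P$ parameters, $2P+1$ *generic* inputs determine the function (Sontag, 2002; Amir et al., 2023). The closest finite-sample result is that of Grohs & Trödler (2026), who obtain identification and Lipschitz stability for regular tanh networks of a fixed architecture from almost every such sample. Sarangi et al. (2026) use generic probes for attention. These arguments move the inputs in an open set, so they say nothing about a prescribed dataset, a Boolean cube or a vocabulary. We place the genericity on the weights instead. Bona-Pellissier et al. (2022) allow prescribed samples and give rank conditions for *local* identifiability of ReLU networks.

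**Transformers.** Konda (2026) identifies generic LLaMA-style decoders from their values on real combinations of token embeddings, and leaves discrete tokens untreated. A recent extraction method uses specially chosen token sequences (arXiv:2612.30743). Our transformer result allows any set of sequences of a common length and competitors of any depth, but it identifies only MLP gates.

**Functional transcendence.** Our main tool is the method of differential forms of Ax (1971) and Rosenlicht (1976). Lemma 2(a) is Ax's argument. Lemma 2(b) adapts it to the Gaussian distribution function, in the spirit of the Ax–Schanuel theorems of Blázquez-Sanz et al. (2021) and Pila & Tsimerman (2022). Counting how many relations a few adjoined elements can create is familiar from exponential algebra (Kirby, 2010). Our contribution is to apply this count in weight space, to all stimuli at once, and turn it into a bound on memorization.

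## 3 Zippering on finite task sets

Let $\Omega$ be a finite or countable set of stimuli. Write $\gamma(t)=t\Phi(t)$ for exact GELU, where $\Phi$ is the standard Gaussian distribution function, and $\sigma(t)=\log(1+e^t)$ for Softplus.

**Definition 1 (Architectures and gates).** An *architecture* with $P$ parameters assigns to each $x\in\Omega$ a finite straight-line program in $\beta\in\mathbb R^P$. The program starts from the coordinates of $\beta$ and from real constants, which may depend on $x$. It uses addition, multiplication, reciprocals, square roots, $\exp$, $\log$ and $\gamma$. For all $\beta$, arguments of reciprocals must be nonzero, and arguments of square roots and logarithms must be positive. The last node is the scalar output $f(x)$.

A $\gamma$-node is a *gate*, and its argument $g_i(x)$ is its *preactivation*. Its *sensitivity* $s_i(x)$ is the derivative of the output with respect to an additive perturbation of the gate's value, as computed by backpropagation.

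The definition covers weight sharing, residual connections, softmax attention and LayerNorm with $\epsilon>0$. The encoding of the stimulus is part of the architecture. We write $\vartheta\in\mathbb R^p$, $g_j$, $s_j$ for network $A$, and $\beta\in\mathbb R^P$, $\tilde g_i$, $\tilde s_i$ for network $B$. An *MLP* is a fully connected perceptron with a scalar affine output, whose parameters are all of its weights and biases.

**Definition 2 (Marked gates and reproduction).** A gate of $A$ at $x$ is *private* if its preactivation is a nonconstant function of $\vartheta$ and differs, even up to sign, from that of every other gate of $A$, at $x$ or at any other stimulus. It is *used* if its sensitivity is not the zero function of $\vartheta$. We *mark* $N$ private, used gates at each stimulus.

At given weights $(\vartheta,\beta)$, let $\Pi_j(x)=\{i:\tilde g_i(x)=\pm g_j(x)\}$. We say that $B$ *reproduces the marked gates at $x$* if the sets $\Pi_j(x)$ of the marked gates are nonempty and disjoint, and

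$$\sum_{i\in\Pi_j(x)}\tilde s_i(x)=s_j(x)\qquad\text{for every marked }j. \tag{1}$$

Privacy and usedness are properties of the architecture and place no condition on particular weights. In a GELU MLP reading distinct input vectors, every gate has both properties (Lemma 5).

### 3.1 Matching the output forces matching gates

A network with $P$ parameters can store $P$ outputs in a table. Our first theorem bounds everything else it can do without reproducing the computation.

**Theorem 1 (Gate recurrence).** *Fix $\Omega$, an architecture $A$ with $N\ge1$ marked gates per stimulus, and an architecture $B$ with $P$ parameters and at most $M$ gates per stimulus. For Lebesgue-almost every $\vartheta$ and every $\beta$, there are at most*

$$P\max\{1,\;M-N+2\} \tag{2}$$

*stimuli $x$ at which $f_B(x)=f_A(x)$ but $B$ does not reproduce the marked gates.*

One null set serves any countable family of competitors, such as all GELU MLPs reading the same inputs. If $M<N$, reproduction is impossible, so $B$ can match $A$ on at most $P$ stimuli, which is no better than a lookup table. For all $N$, $M$ and $P$, some pair of architectures attains (2) with $P-1$ in place of $P$ (Proposition 2).

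The proof shows that a generic $\vartheta$ can be moved while $\beta$ follows it and preserves every agreement. Along this motion, the gates of $A$ are independent transcendental functions. Each one must be supplied by a gate of $B$ or absorbed by the $P$ coordinates of $\beta$. This bounds the rank of a sparse matrix, and hence its number of rows (Appendices A and B).

The partner of a gate can depend on the stimulus (Appendix D.3). On an analytic family of stimuli, even a single curve, one partner serves throughout.

**Corollary 1 (Stimulus manifolds).** *Let the stimuli form a connected real-analytic manifold of positive dimension. Let $A$ be a GELU MLP reading an injective analytic encoding of them. Let $B$ be one fixed program as in Definition 1, reading any analytic encoding. For almost every $\vartheta$ and every $\beta$ with $f_B=f_A$ on the manifold, each gate $j$ of $A$ has a distinct partner $i$ in $B$ such that $\tilde g_i=g_j$ throughout or $\tilde g_i=-g_j$ throughout.*

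### 3.2 From single stimuli to whole layers

When $B$ has no spare units, two stimuli with well-behaved matches are enough to fix the layers, the permutation and the signs.

**Theorem 2 (Exact zippering).** *Let $\varphi\in\{\gamma,\sigma\}$, and let $A$ be a $\varphi$-MLP architecture with $N\ge1$ hidden units, reading a finite or countable set $\Omega\subset\mathbb R^d$. If $\varphi=\sigma$, assume that the vectors $(x,1)$, $x\in\Omega$, are linearly independent over $\mathbb Q$. Let $B$ be a $\varphi$-MLP architecture of any depth, with at most $N$ hidden units and $P$ parameters, reading any fixed encoding of $\Omega$. Put*

$$K=3P\quad\text{for GELU},\qquad K=(3N+2)P\quad\text{for Softplus}.$$

*For almost every $\vartheta$ and every $\beta$, the following holds. If $X=\{x\in\Omega:f_B(x)=f_A(x)\}$ has at least $K+2$ elements, then $B$ has the same depth and hidden widths as $A$, and after one permutation of each hidden layer:*

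*(i) all weights and biases beyond the first layer coincide;*

*(ii) $\tilde g_j(x)=g_j(x)$ for all hidden units $j$, at all but at most $K$ stimuli of $X$.*

*If, in addition, $B$ reads the same input vectors and $X$ affinely spans $\mathbb R^d$ after deletion of any $K$ points, then $\beta=\vartheta$ after this permutation.*

The usual hypothesis of zippering is $z_s^B=E(z_s^A)$ for terminal preactivations $z_s^A,z_s^B$ and an injective affine map $E$. It implies output agreement in our sense, because the first coordinate of $z_s^A$ is then an affine readout of the last hidden layer of $B$. Conclusion (ii) is strong alignment at every hidden layer.

For GELU, any $3P+d+1$ inputs with no $d+1$ on a hyperplane determine all parameters. So does the cube $\{0,1\}^d$ whenever $2^{d-1}>3P$. Fewer than $P$ inputs cannot suffice, by the constant rank theorem, so the first count is optimal up to a factor of four. For Softplus, independent samples from any atomless distribution satisfy the rational independence condition almost surely, since the $\mathbb Q$-span of the earlier samples is countable.

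For approximate agreement, let $\Omega$ be finite, let $\|\cdot\|_\Omega$ be the root mean square over $\Omega$, and put $e=\|f_B-f_A\|_\Omega$. Following Anonymous (2026), let $\mathrm{AxisAlign}^\theta_r$ be the largest fraction of the $d_r$ units in layer $r$ that can be matched one-to-one with $\|\tilde g-g\|_\Omega\le(1-\theta)(\|\tilde g\|_\Omega+\|g\|_\Omega)$.

**Theorem 3 (Soft zippering).** *Let $\Omega$ be finite. In each setting below, for almost every $\vartheta$ and every $R>0$, there are constants $C,\alpha>0$ such that the conclusion holds whenever $\|\beta\|\le R$.*

*(a) In the setting of Theorem 1, outside a set of stimuli of size at most (2), every marked gate $j$ has a gate $i$ of $B$ with $\big||\tilde g_i(x)|-|g_j(x)|\big|\le Ce^\alpha$.*

*(b) In the setting of Theorem 2, suppose that $B$ has the architecture and inputs of $A$, and that $\Omega$ affinely spans $\mathbb R^d$ after deletion of any $K$ points. Then $\|\beta-\pi\vartheta\|\le Ce$ for some hidden-unit permutation $\pi$, and for every hidden layer $r$ and $\theta\in(0,1)$,*

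$$\mathrm{AxisAlign}^\theta_r(A,B)\ge1-\frac{Ce^2}{(1-\theta)^2d_r}. \tag{3}$$

Inequality (3) has the form of the soft zippering bound of Anonymous (2026, Thm. 2). Here Jacobian regularity is proved, and $B$ needs no minimality margin.

### 3.3 Transformers on discrete tokens have privileged gates

Theorem 1 never differentiates with respect to the stimulus, so it applies directly to text.

**Proposition 1 (Transformer gates).** *Let $\Omega$ be any set of token sequences of a common length. Let $A$ be a transformer with learned token and position embeddings and residual width at least two. Each pre-LayerNorm block ($\epsilon>0$) applies causal or unmasked softmax attention, followed by a GELU MLP with biases. The output is an untied affine readout of the last position, with or without a final LayerNorm. Then every MLP gate at the last position is private and used.*

A competitor that matches one logit of a generic transformer therefore reproduces its last-position gates in every block, on all but the number of sequences given by (2).

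## 4 DISCUSSION AND LIMITATIONS

**Large tasks force shared gates.** The contravariance principle holds that more demanding tasks leave fewer ways to solve them (Cao & Yamins, 2024). Theorem 1 quantifies this for tasks whose real-valued targets come from a generic GELU network. If such a task has $n$ stimuli, any exact solution reproduces the marked gates on a fraction at least $1-P\max\{1,M-N+2\}/n$ of them. Two exact solutions share those gates outside their two exceptional sets.

**The task set must be fixed first.** The exceptional set of weights depends on $\Omega$. This is unavoidable, since any network agrees with a constant on each of its level sets. The theorems apply with probability one whenever the weights of $A$ have a density given $\Omega$. We do not show that noiseless training to convergence has this property.

**What remains open.** The constants in Theorem 3 depend on $\vartheta$, $\Omega$, $R$ and the architectures, and we do not estimate them. We do not know whether Softplus needs the rational independence condition or the extra factor of $N$. We prove nothing about attention heads or the tanh approximation to GELU. For ReLU, the analogue of Theorem 2 is false (Appendix D.3).

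## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendices A–D give all proofs and state the external results they use.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

## APPENDIX TABLE OF CONTENTS

- A. Formal foundations: identities in weight space
- B. From the rank bound to gate recurrence
- C. Exact and soft zippering for perceptrons
- D. Transformers, sharpness, and failure modes

## A FORMAL FOUNDATIONS: IDENTITIES IN WEIGHT SPACE

We first turn agreement at one pair of weights into an identity of analytic germs. We then attach a differential form to each gate and show that these forms are independent. Output agreement becomes a rank bound on them.

### A.1 Generic coincidences persist

**Lemma 1 (Persistence).** *Let $\mathcal F$ be a countable family of real-analytic functions on $\mathbb R^p\times\mathbb R^P$. For almost every $\vartheta_0$ and every $\beta_0$, there is an analytic germ $\beta(\vartheta)$ with $\beta(\vartheta_0)=\beta_0$ and the following property. Every $F\in\mathcal F$ that vanishes at $(\vartheta_0,\beta_0)$ satisfies $F(\vartheta,\beta(\vartheta))=0$ as a germ at $\vartheta_0$.*

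*Proof.* The common zero set of finitely many analytic functions is a countable union of analytic submanifolds (Bierstone & Milman, 1988, §2). Fix such a decomposition for each finite subset of $\mathcal F$. By Sard's theorem, the critical values of the projections of all these submanifolds to $\mathbb R^p$ form a null set. Take $\vartheta_0$ outside it, and take any $\beta_0$.

The ring of analytic germs at $(\vartheta_0,\beta_0)$ is Noetherian. Hence the ideal generated by the members of $\mathcal F$ that vanish there is generated by finitely many of them. The point lies on one of the submanifolds fixed for this finite subset, and the projection is a submersion at the point. The implicit function theorem gives an analytic section through it. The generators vanish along the section, so the whole ideal does. □

**Standing setup.** Apply Lemma 1 to all the functions $f_A(x)-f_B(x)$ and $g_j(x)\pm\tilde g_i(x)$. Fix $\vartheta_0$ outside the null set, fix any $\beta_0$, and substitute $\beta=\beta(\vartheta)$. Every node of either network is now an analytic germ at $\vartheta_0$. Let $X$ be the set of stimuli at which the outputs agree at $(\vartheta_0,\beta_0)$. Then $f_A(x)=f_B(x)$ as germs for all $x\in X$. Also, $\tilde g_i(x)=\pm g_j(x)$ holds at the point exactly when it holds for the germs. In a Softplus MLP, $g_j$ and $s_j$ denote the preactivations and sensitivities of the hidden units.

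### A.2 Gate signatures are independent

Let $\mathbb K$ be the fraction field of the real-analytic germs at $\vartheta_0$. Let $\mathcal D$ be its $\mathbb K$-vector space of Kähler differentials over $\mathbb R$, with universal derivation $\delta:\mathbb K\to\mathcal D$. This derivation respects algebraic relations, but it need not obey the chain rule for $\exp$ or $\Phi$. We use the following standard facts (Ax, 1971; Rosenlicht, 1976).

* Elements $y_1,\dots,y_k$ are algebraically independent over a subfield $F\supseteq\mathbb R$ exactly when the $\delta y_i$ are linearly independent modulo the span of $\delta F$.
* Each $D=\partial/\partial\vartheta_k$ induces a $\mathbb K$-linear contraction $\delta y\mapsto Dy$ and an $\mathbb R$-linear map $L_D(y\,\delta z)=(Dy)\,\delta z+y\,\delta(Dz)$. There is an $\mathbb R$-linear exterior derivative $\mathrm d(y\,\delta z)=\delta y\wedge\delta z$.
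* (Rosenlicht, 1976, Prop. 4.) If $c_1,\dots,c_k\in\mathbb R$ are linearly independent over $\mathbb Q$ and $\sum_i c_i\,\delta y_i/y_i+\delta v=0$, then every $y_i$ is algebraic over $\mathbb R$. In $\mathbb K$, this means that every $y_i$ is constant.

For analytic germs $a$ and $g$, the failure of the chain rule is measured by

$$\omega_a=\frac{\delta e^a}{e^a}-\delta a,\qquad \eta_g=\delta\Phi(g)-\Phi'(g)\,\delta g.$$

Both forms vanish for constant arguments. The map $a\mapsto\omega_a$ is $\mathbb Q$-linear, and $\eta_{-g}=-\eta_g$. Put $\overline{\mathcal D}=\mathcal D/\operatorname{span}(\delta\vartheta_1,\dots,\delta\vartheta_p)$.

**Lemma 2 (Independence).** *The following hold in $\overline{\mathcal D}$.*

*(a) If $a_1,\dots,a_k$ are linearly independent over $\mathbb Q$ modulo constants, then the $\omega_{a_i}$ are linearly independent.*

*(b) If $g_1,\dots,g_k$ are nonconstant and pairwise distinct up to sign, then the $\eta_{g_i}$ are linearly independent modulo the span of all the forms $\omega_a$.*

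*Proof.* Every contraction kills $\omega_a$ and $\eta_g$, whereas no nonzero combination of the $\delta\vartheta_k$ is killed by all contractions. It therefore suffices to work in $\mathcal D$.

Call a form *horizontal* if every $L_D$ kills it. Horizontal forms that are independent over $\mathbb R$ are independent over $\mathbb K$. Indeed, take a shortest $\mathbb K$-linear relation among them, with one coefficient equal to $1$. Applying $L_D$ gives a shorter relation, so every $D$ kills every coefficient, and the coefficients are real.

(a) We have $L_D\omega_a=\delta(De^a/e^a)-\delta(Da)=0$, so it suffices to consider a relation $\sum_i\lambda_i\omega_{a_i}=0$ with real coefficients. Write $\lambda_i=\sum_mc_mn_{mi}$ with integers $n_{mi}$ and $\mathbb Q$-independent reals $c_m$. With $y_m=\exp(\sum_in_{mi}a_i)$, the relation reads

$$\sum_mc_m\frac{\delta y_m}{y_m}-\delta\Big(\sum_i\lambda_ia_i\Big)=0.$$

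Each $y_m$ is then constant. Hence all $n_{mi}$ vanish, and so do all $\lambda_i$.

(b) *Step 1: horizontal representatives.* Put $E_i=\Phi'(g_i)$ and $\omega_i=\omega_{-g_i^2/2}=\delta E_i/E_i+g_i\,\delta g_i$. Then

$$L_D\eta_{g_i}=(Dg_i)\,\delta E_i-(DE_i)\,\delta g_i=D(\Phi(g_i))\,\omega_i .$$

Thus $\zeta_i=\eta_{g_i}-\Phi(g_i)\omega_i$ is horizontal. Moreover, $\mathrm d\omega_a=0$ for every $a$, and

$$\mathrm d\zeta_i=-E_i\,\omega_i\wedge\delta g_i-\delta\Phi(g_i)\wedge\omega_i=\omega_i\wedge\zeta_i .$$

Let $H_0$ be the real span of all the $\omega_a$. If (b) fails, there is a relation

$$\sum_{i\in I}c_i\zeta_i=\nu\in H_0 \tag{4}$$

with $I$ nonempty and the $c_i$ real and nonzero. Choose $I$ minimal, and relabel so that $1\in I$.

*Step 2: the squares $g_i^2$ differ by constants.* Applying $\mathrm d$ to (4) gives $\sum_Ic_i\,\omega_i\wedge\zeta_i=0$. Any real linear functional $\ell$ on the horizontal forms extends $\mathbb K$-linearly to $\mathcal D$. Contracting with it gives

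$$\sum_{i\in I}c_i\,\ell(\omega_i)\,\zeta_i=\sum_{i\in I}c_i\,\ell(\zeta_i)\,\omega_i\in H_0 .$$

Subtract $\ell(\omega_1)$ times (4). Minimality forces $\ell(\omega_i)=\ell(\omega_1)$ for all $i\in I$. Since $\ell$ is arbitrary, $\omega_i=\omega_1$. By (a), $g_i^2=w+\tau_i$, where $w=g_1^2$ and the $\tau_i$ are real constants. These constants are distinct by hypothesis. Part (a) also gives $\omega_1\ne0$. Since $\omega_1\wedge\nu=0$ and both forms are horizontal, $\nu=\lambda\omega_1$ for a real $\lambda$.

*Step 3: an impossible algebraic function.* Put $h=\lambda+\sum_Ic_i\Phi(g_i)$. Relation (4) becomes $\delta h=\sum_Ic_iE_i\,\delta g_i+h\omega_1$. Using $\delta g_i=\delta w/(2g_i)$, we obtain

$$\delta\Big(\frac h{E_1}\Big)=\frac1{2E_1}\Big(h+\sum_{i\in I}\frac{c_iE_i}{g_i}\Big)\delta w .$$

So $h/E_1$ is algebraic over $\mathbb R(w)$. Restrict to a small ball on which no $g_i$ vanishes. For suitable fixed signs, the function

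$$t\longmapsto e^{t/2}\Big(\lambda+\sum_{i\in I}c_i\Phi\big(\pm\sqrt{t+\tau_i}\big)\Big)$$

is then algebraic on an interval. Continue it along a complex loop that winds once around $-\tau_1=0$ and around no other $-\tau_i$. Since $\Phi$ is entire, only the sign of $\sqrt t$ changes, and the continued function is again algebraic. Subtracting the two branches shows that $e^{z^2/2}(\Phi(z)-\tfrac12)$ is algebraic in $z$. This is impossible, because it grows faster than every power of $z$ as $z\to+\infty$. □

### A.3 Output agreement bounds a rank

The *signature* of a unit with preactivation $g$ is $\kappa(g)=\delta\varphi(g)-\varphi'(g)\,\delta g$. The product rule and the identity $e^{\sigma(g)}=1+e^g$ give

$$\kappa(g)=g\,\eta_g=\kappa(-g)\quad\text{for GELU},\qquad \kappa(g)=\sigma'(g)\,\omega_g-\omega_{\sigma(g)}\quad\text{for Softplus}. \tag{5}$$

For $x\in X$, sum over all gates or hidden units of the two networks and define

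$$\rho_x=\sum_js_j(x)\,\kappa(g_j(x))-\sum_i\tilde s_i(x)\,\kappa(\tilde g_i(x)).$$

**Lemma 3 (Rank bound).** *For MLPs, the forms $\rho_x$, $x\in X$, span at most $P$ dimensions in $\overline{\mathcal D}$. For the architectures of Definition 1, the same holds modulo the span of all the $\omega_a$.*

*Proof.* The derivation $\delta$ obeys the ordinary chain rule at arithmetic and square-root nodes. It acquires the extra term $e^a\omega_a$ at a node $e^a$, the extra term $-\omega_a$ at a logarithm with value $a$, and the extra term $\kappa(g)$ at a gate or hidden unit. These terms propagate to the output through the same linear recursion that defines the sensitivities. Hence

$$\delta f_B(x)=\sum_{k=1}^P\frac{\partial f_B(x)}{\partial\beta_k}\,\delta\beta_k+\sum_i\tilde s_i(x)\,\kappa(\tilde g_i(x)),$$

up to multiples of forms $\omega_a$ from separate exponential and logarithm nodes. An MLP has no such nodes. The same formula holds for $A$, where the first sum vanishes in $\overline{\mathcal D}$. Since $f_A(x)=f_B(x)$ in $\mathbb K$, the form $\rho_x$ lies in the span of $\delta\beta_1,\dots,\delta\beta_P$. □

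## B FROM THE RANK BOUND TO GATE RECURRENCE

A gate of $A$ at one stimulus might reappear in $B$ at a different stimulus. The next lemma limits what $B$ can gain in this way. Its last step is the random-ordering argument for the Caro–Wei bound.

**Lemma 4 (Sparse matrices).** *Let $k$ be an integer. Consider a matrix over a field with $n$ rows, whose columns are partitioned into blocks, one for each row. Suppose row $x$ has $m_x\ge1$ nonzero entries in its own block and at most $k+m_x$ nonzero entries elsewhere. Then the rank is at least $n/\max\{1,k+2\}$.*

*Proof.* We induct on $n$, the case $n=0$ being trivial. Suppose some column has exactly one nonzero entry. Deleting that entry's row, together with the row's block, lowers the rank by at least one and preserves the hypotheses. The claim then follows by induction.

Suppose now that no such column exists. Call a nonzero entry *foreign* if it lies outside its row's block. Every nonzero entry in a row's own block shares its column with a foreign entry. For each $x$, choose a column $c_x$ in block $x$ where row $x$ is nonzero, and let $t_x\ge1$ count the foreign entries in $c_x$.

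There are at most $\sum_x(k+m_x)$ foreign entries in total. At least $\sum_x(m_x-1)$ of them lie in columns that were not chosen. Thus $\sum_xt_x\le(k+1)n$, and in particular $k\ge0$.

Order the rows uniformly at random. Keep $x$ if it precedes the $t_x$ other rows that are nonzero in $c_x$. The kept rows and their chosen columns form a triangular matrix with nonzero diagonal. By convexity, its expected size is

$$\sum_x\frac1{t_x+1}\ge\frac n{k+2}.$$

Some ordering achieves at least this size. □

**Proof of Theorem 1.** Work in the standing setup. Group all nonconstant preactivations, of both networks and at all stimuli, into classes of germs up to sign. By (5) and Lemma 2(b), each class has one signature, and the signatures of distinct classes are independent modulo the $\omega_a$. Constant preactivations have zero signature. Form the matrix whose row $x\in X$ lists the coefficients of $\rho_x$ in these signatures. By Lemma 3, its rank is at most $P$.

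Keep only the columns of marked gates, and let block $x$ consist of the $N$ marked gates at $x$. By privacy, the blocks are disjoint, and the entry of row $x$ in its own column $j$ is

$$s_j(x)-\sum_{i\in\Pi_j(x)}\tilde s_i(x). \tag{6}$$

If this germ is zero, then $\Pi_j(x)$ is nonempty, because gate $j$ is used. Privacy also makes the sets $\Pi_j(x)$ disjoint.

Call $x$ *good* if (6) vanishes for every marked $j$, and *bad* otherwise. Evaluating at $\vartheta_0$ shows that $B$ reproduces the marked gates at every good stimulus.

Let $x$ be bad, with $m_x\ge1$ nonzero entries in its own block. The other $N-m_x$ columns of that block each account for at least one gate of $B$ at $x$. By privacy, any nonzero entry of row $x$ in another block must come from a further gate of $B$ at $x$. There are therefore at most $M-N+m_x$ such entries.

Apply Lemma 4, with $k=M-N$, to any $n$ bad rows and their blocks. It gives $n\le P\max\{1,M-N+2\}$. □

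**Proof of Corollary 1.** By Lemma 5(a) below, every gate can be marked. Apply Theorem 1 to a countable dense set of stimuli. Deleting finitely many of them leaves a dense set, on which the analytic function $\prod_i(\tilde g_i-g_j)(\tilde g_i+g_j)$ vanishes. The manifold is connected, so one factor vanishes identically. Distinct gates have distinct partners because the sets $\Pi_j(x)$ are disjoint at a good stimulus. □

## C EXACT AND SOFT ZIPPERING FOR PERCEPTRONS

Throughout this section, $A$, $B$ and $\Omega$ are as in Theorem 2. We write $u_j=\varphi(g_j)$ and $\tilde u_i=\varphi(\tilde g_i)$ for the activations.

### C.1 Nondegeneracy of the reference architecture

**Lemma 5.** *Regard the nodes of $A$ as functions of $\vartheta$.*

*(a) The $g_j(x)$, over all $j$ and $x$, are nonconstant and pairwise distinct up to sign. No $s_j(x)$ is the zero function.*

*(b) For Softplus and each fixed $x$, the $2N$ functions $s_j(x)$ and $s_j(x)\sigma'(g_j(x))$ are linearly independent over $\mathbb R$.*

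*(c) For Softplus, the $g_j(x)$ and $u_j(x)$, over all $j$ and $x$, are linearly independent over $\mathbb Q$ modulo constants.*

*(d) The forms $\delta u_j(x)$, over all $j$ and $x$, are linearly independent in $\overline{\mathcal D}$. For Softplus, they remain so together with all the $\delta e^{g_j(x)}$.*

*Proof.* (a) With all weights zero, each preactivation equals its own bias. This proves nonconstancy and excludes every coincidence except $g_j(x)=g_j(x')$ for $x\ne x'$. Choose an input coordinate where $x$ and $x'$ differ, and a path from it through $j$ to the output. Give the path weights $1$ and all other edges weight $0$. Take biases large enough that all preactivations on the path are positive at both inputs. Since $\varphi'>0$ on $(0,\infty)$, we get $g_j(x)\ne g_j(x')$. Any path through $j$ gives $s_j(x)>0$ in the same way.

(b) Given a nontrivial relation, choose a unit $j$ in the deepest layer that occurs in it. Set the incoming weights of this layer to zero, which kills all sensitivities in earlier layers. Set the outgoing weights of the layer's other units to zero, and make the remaining downstream weights positive. The relation becomes $s_j\cdot(a+a'\sigma'(b_j))=0$ for every value of the bias $b_j$, with $s_j>0$. Hence $a=a'=0$, a contradiction.

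(c) We first note a fact about translates. If the reals $t_x$ are distinct and a finite sum $\sum_xc_x\sigma(t_x+b)$ is affine in $b$, then all $c_x$ vanish. To see this, differentiate twice and take Fourier transforms. Since $\int\sigma''=1$, the exponential sum $\sum_xc_xe^{\mathrm it_x\xi}$ vanishes near $\xi=0$, so its coefficients are zero. By (a), this fact applies to the activations of any one unit as functions of its bias, for generic values of the other parameters.

Given a nontrivial relation, choose a unit $j$ in the deepest layer that occurs in it. Its terms $\sum_x(a_xg_j(x)+c_xu_j(x))$ cannot depend on its bias or incoming weights, because no other term does. The fact above gives $c_x=0$. It follows that $\sum_xa_x(h(x),1)=0$, where $h(x)$ is the input to this layer. In the first layer, rational independence gives $a_x=0$. In a later layer, apply the fact above to one coordinate of $h(x)$ to get $a_x=0$. Either way, we have a contradiction.

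(d) Restrict to finitely many stimuli. In $\overline{\mathcal D}$, each $\delta g_j(x)$ is a combination of the $\delta u_k(x)$ from the preceding layer, and is zero in the first layer. For GELU, the span of the listed forms therefore contains the equally many forms $\kappa(g_j(x))$. For Softplus, it contains the equally many forms $\omega_{g_j(x)}$ and $\omega_{u_j(x)}$. These are independent by Lemma 2 and parts (a) and (c). □

### C.2 Most stimuli are free

Return to the standing setup, and let $F=\mathbb R(\vartheta,\beta)\subset\mathbb K$ be the field generated by the parameters of both networks. Call $x\in X$ *free* if:

* **(F1)** there are a bijection $\pi_x$ from the units of $A$ to those of $B$ and signs $\varepsilon_j(x)$ such that $\tilde g_{\pi_xj}(x)=\varepsilon_j(x)g_j(x)$ as germs;
* **(F2)** $u_1(x),\dots,u_N(x)$ are algebraically independent over $F$.

**Lemma 6.** *All but at most $K$ stimuli of $X$ are free.*

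*Proof.* We repeatedly use the following count. If subspaces $U_x$ form a direct sum, then a subspace of dimension $r$ meets at most $r$ of them nontrivially.

Apply this to $U_x=\operatorname{span}_j\delta u_j(x)$ and the span of the $\delta\beta_k$ in $\overline{\mathcal D}$. By Lemma 5(d), condition (F2) fails for at most $P$ stimuli.

For GELU, the proof of Theorem 1 leaves at most $2P$ bad stimuli. At a good stimulus there are $N$ disjoint nonempty sets $\Pi_j(x)$, and $B$ has at most $N$ units. This gives (F1), so $K=3P$ suffices.

For Softplus, we show that (F1) fails for at most $(3N+1)P$ stimuli.

*Step 1: discard the stimuli that interact with a basis.* By Lemma 3, choose $I\subseteq X$ with $|I|\le P$ whose forms span all the $\rho_x$. In the $\mathbb Q$-vector space of analytic germs modulo constants, define

$$V_x=\operatorname{span}_{\mathbb Q}\{g_j(x),u_j(x)\}_j,\qquad \tilde V_x=\operatorname{span}_{\mathbb Q}\{\tilde g_i(x),\tilde u_i(x)\}_i,\qquad V_0=\sum_{y\in I}(V_y+\tilde V_y).$$

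Let $F_0$ be the field generated over $\mathbb R$ by all $e^{g_j(y)}$ and $e^{\tilde g_i(y)}$ with $y\in I$.

Modulo $\sum_{y\in I}V_y$, the space $V_0$ has dimension at most $2NP$. By Lemma 5(c), at most $2NP$ stimuli outside $I$ have $V_x\cap V_0\ne0$.

Likewise, modulo the forms $\delta e^{g_j(y)}$ with $y\in I$, the span of $\delta F_0$ has dimension at most $NP$. By Lemma 5(d), the $N$ germs $e^{g_j(x)}$ are algebraically dependent over $F_0$ for at most $NP$ stimuli outside $I$.

Discard $I$ and these stimuli. Fix any remaining $x\in X$, suppress it from the notation for units, and put $T_j=e^{g_j}$.

*Step 2: the rational spans agree.* Let $\ell$ be a $\mathbb Q$-linear functional that kills $\tilde V_x+V_0$. By Lemma 2(a), the rule $\omega_a\mapsto\ell(a)$ defines a $\mathbb K$-linear functional on the span of the $\omega_a$. By (5), it kills $\rho_y$ for every $y\in I$, so it also kills $\rho_x$. Therefore

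$$\sum_js_j\big(\sigma'(g_j)\,\ell(g_j)-\ell(u_j)\big)=0 .$$

Lemma 5(b) shows that $\ell$ kills $V_x$. Hence $V_x\subseteq\tilde V_x+V_0$.

Modulo $V_0$, the space $V_x$ has dimension $2N$, while $\tilde V_x$ has at most $2N$ generators. So $B$ has exactly $N$ units, and the $\tilde g_i,\tilde u_i$ form a basis of $(V_x+V_0)/V_0$.

*Step 3: the individual units agree.* Fix a unit $i$ of $B$ and put $Y=e^{\tilde g_i}$. Exponentiating the expressions for $\tilde g_i$ and $\tilde u_i$ from Step 2 gives

$$Y=C\prod_jT_j^{a_j}(1+T_j)^{b_j},\qquad 1+Y=C'\prod_jT_j^{a'_j}(1+T_j)^{b'_j},$$

with rational exponents and with $C,C'$ algebraic over $F_0$. Since $\tilde g_i\notin V_0$, some $(a_j,b_j)$ is nonzero. Fix such a $j$. The derivation $\partial=\partial/\partial T_j$ of $F_0(T_1,\dots,T_N)$ extends to algebraic extensions, and

$$\frac{\partial Y}{Y}=\frac{a_j}{T_j}+\frac{b_j}{1+T_j}\ne0,\qquad \frac{\partial Y}{1+Y}=\frac{a'_j}{T_j}+\frac{b'_j}{1+T_j}. \tag{7}$$

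Dividing these equations expresses $Y/(1+Y)$ as a ratio of affine functions of $T_j$ with rational coefficients. Thus $Y=\mu(T_j)$ for a Möbius map $\mu$, which is nonconstant because $\partial Y\ne0$.

By (7), the zeros and poles of both $\mu$ and $1+\mu$ lie in $\{0,-1,\infty\}$. So $\mu$ permutes these three points, and $\mu(T)$ is one of

$$T,\qquad \frac1T,\qquad -1-T,\qquad -\frac1{1+T},\qquad -\frac T{1+T},\qquad -\frac{1+T}T .$$

Both $Y$ and $T_j$ are positive, which leaves only the first two. Hence $\tilde g_i=\pm g_j$. The $\tilde g_i$ are linearly independent, so distinct units have distinct partners. This proves (F1). □

### C.3 Exact zippering

**Proof of Theorem 2.** By Lemma 6, there are at least two free stimuli. Both activations satisfy $\varphi(-t)=\varphi(t)-t$. At a free stimulus, therefore,

$$\tilde u_{\pi_xj}=u_j\ \text{ if }\varepsilon_j=1,\qquad \tilde u_{\pi_xj}=u_j-g_j\ \text{ if }\varepsilon_j=-1. \tag{8}$$

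*Step 1: layers match.* No unit of $B$ has all its incoming weights equal to the zero germ. Otherwise its preactivation would be the same at two free stimuli, contradicting (F1) and Lemma 5(a).

Fix a free $x$. By (F2), the elements $1,u_1,\dots,u_N$ are linearly independent over $F$. Define the *level* of an element of their $F$-span as the deepest layer in which it has a nonzero coefficient, or $0$ if there is none. A layer-$r$ preactivation of $A$ has level $r-1$.

The first-layer preactivations of $B$ lie in $F$, so their partners are in the first layer of $A$. Suppose all layer-$r$ units of $B$ have partners in layer $r$. By (8), every layer-$(r+1)$ preactivation of $B$ has level exactly $r$, so its partner is in layer $r+1$. By induction, the bijection $\pi_x$ preserves layers. The depths and hidden widths therefore agree.

*Step 2: the matching does not depend on the stimulus.* Let $j$ be a unit in layer $r+1$, where $r\ge1$. We also allow $j$ to be the output, matched to the output with $\varepsilon_j=1$. Let $S_r(x)$ be the set of layer-$r$ units $k$ with $\varepsilon_k(x)=-1$. Write $W,b$ and $\tilde W,\tilde b$ for the weights and biases.

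Substitute (8) into $\tilde g_{\pi_xj}=\varepsilon_jg_j$. Comparing the coefficients of the layer-$r$ activations, and then the remaining terms, gives

$$\tilde W_{\pi_xj,\pi_xk}=\varepsilon_j(x)W_{jk},\qquad \sum_{k\in S_r(x)}W_{jk}\,g_k(x)=\varepsilon_j(x)\,\tilde b_{\pi_xj}-b_j . \tag{9}$$

The germs $W_{jk}$ are distinct coordinates of $\vartheta$. So each weight of $B$ beyond the first layer determines the indices $j,k$ and the sign in the first equation. Every hidden unit has an outgoing edge. Consequently $\pi_x$ is the same for all free $x$, and so are the signs beyond the first layer.

*Step 3: all signs are positive.* The right side of the second equation in (9) is now the same for any two free stimuli $x\ne x'$. Equate the left sides and differentiate with respect to $W_{jk}$, on which no layer-$r$ preactivation depends:

$$\mathbf 1_{k\in S_r(x)}\,g_k(x)=\mathbf 1_{k\in S_r(x')}\,g_k(x').$$

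The germs $g_k(x)$ and $g_k(x')$ are nonzero and distinct, so both indicators vanish. Thus all signs are positive at every free stimulus.

Evaluating (9) and (F1) at $\vartheta_0$ gives (i) and (ii). Under the final hypothesis of the theorem, corresponding first-layer preactivations are affine functions that agree on an affinely spanning set. Their weights and biases therefore agree as well. □

### C.4 Soft zippering

**Proof of Theorem 3.** (a) Let $K_1$ be the bound (2). We may assume $|\Omega|>K_1$. If $B$ has no gate at some stimulus, we interpret the minimum below as $+\infty$, and the assertion concerns the stimuli where $B$ has gates. Restricting $\Omega$ to those stimuli, define

$$\Delta_x(\beta)=\max_{j\text{ marked}}\ \min_i\ \big||\tilde g_i(x)|-|g_j(x)|\big|,$$

and let $\Delta(\beta)$ be the $(K_1+1)$-th largest of these numbers, or $0$ if there are fewer. To be explicit about this restriction: **part (a) requires $B$ to have at least one gate at each stimulus considered**, since otherwise there is no gate $i$ to compare with.

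The functions $\Delta$ and $e^2$ are built from analytic functions by finitely many maxima and minima. They are therefore continuous and subanalytic on the closed ball $\|\beta\|\le R$. By Theorem 1, $\Delta$ vanishes wherever $e^2$ does.

The Łojasiewicz inequality states that if $F$ and $G$ are continuous subanalytic functions on a compact subanalytic set and $F^{-1}(0)\subseteq G^{-1}(0)$, then $|G|\le C|F|^a$ for some $C,a>0$ (Bierstone & Milman, 1988, Thm. 6.4). Applying it with $F=e^2$ and $G=\Delta$ proves (a).

(b) Let $\Psi:\mathbb R^P\to\mathbb R^\Omega$ send parameters to outputs. Since $\Psi$ is analytic, its derivative attains its maximal rank on an open set of full measure. If that rank were below $P$, the constant rank theorem would give an infinite fiber through every point of this set. This contradicts Theorem 2.

Hence, for almost every $\vartheta$, the fiber through $\vartheta$ is its finite permutation orbit, and $\Psi$ is an immersion at each point of the orbit. Near each such point $\pi\vartheta$, Taylor's theorem gives $\|\beta-\pi\vartheta\|\le Ce$. On the rest of the ball, $e$ has a positive minimum. Enlarging $C$ gives the parameter bound.

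Preactivations are Lipschitz in the parameters on bounded sets. After the permutation, we therefore have $\sum_j\|\tilde g_j-g_j\|_\Omega^2\le C_1e^2$. For almost every $\vartheta$, the number $c=\min_j\|g_j\|_\Omega$ is positive. Each unit that fails the threshold contributes more than $(1-\theta)^2c^2$ to the sum, which gives (3). □

## D TRANSFORMERS, SHARPNESS, AND FAILURE MODES

### D.1 Transformer gates

**Proof of Proposition 1.** For each identity to be excluded, it suffices to find one parameter value that violates it. In each construction, LayerNorm gains are $1$ and all unspecified parameters are $0$. Let $m\ge2$ be the residual width and $n$ the sequence length. Choose a unit vector $v\in\mathbb R^m$ whose coordinates sum to zero. Then

$$\mathrm{LN}(\lambda v)=\psi(\lambda)v,\qquad \psi(\lambda)=\frac{\lambda}{\sqrt{\lambda^2/m+\epsilon}},$$

where $\psi$ is bounded and $\psi'>0$.

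With zero incoming weights, each gate's preactivation is its neuron's bias. This proves nonconstancy, separates different neurons, and excludes opposite signs. It remains to compare one neuron with itself, so give it incoming weight $v$.

If the last position embedding is $v$, the preactivation is $\psi(1)$ at the last position and $0$ at every other position, on every sequence. This separates the last position from the others.

Now take sequences $x\ne x'$. Embed each token $a$ as $\alpha_av$, with the $\alpha_a$ distinct, and embed position $t$ as $\tau_tv$. Give one head in the first block zero scores and value–output product $vv^\top$. The last-position stream entering every MLP is then $\lambda(x)v$, where

$$\lambda(x)=\alpha_{x_n}+\tau_n+\frac1n\sum_{t=1}^n\psi(\alpha_{x_t}+\tau_t).$$

Let $k$ be the last position at which $x$ and $x'$ differ. Put $\tau_k=0$ and let every other $\tau_t$ tend to $+\infty$. Then

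$$\lambda(x)-\lambda(x')\longrightarrow(\alpha_{x_n}-\alpha_{x'_n})+\frac{\psi(\alpha_{x_k})-\psi(\alpha_{x'_k})}n .$$

The second term is nonzero, and the first is either zero or of the same sign. So the preactivations $\psi(\lambda(x))$ and $\psi(\lambda(x'))$ differ for large finite $\tau_t$. This proves privacy.

For usedness, give the chosen neuron bias $1$ and outgoing column $v$, and take the readout vector to be $v$. The sensitivity is $1$ without a final LayerNorm and $\psi'(\gamma(1))>0$ with one. □

### D.2 The bound is sharp

**Proposition 2.** *For all $N,P\ge1$ and $M\ge0$, there are $\Omega$, $A$ and $B$ as in Theorem 1 with the following property. For almost every $\vartheta$, some $\beta$ matches the output without reproducing the marked gates on at least $(P-1)\max\{1,M-N+2\}$ stimuli.*

*Proof.* Take integer stimuli and the one-parameter network

$$f_A(x)=\sum_{k=0}^{N-1}\gamma(\vartheta+x+k/N).$$

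All its gates are private and used. If $M<N$, let $B$ be a lookup table on $P$ stimuli.

If $M\ge N$, split $\Omega$ into $P-1$ blocks $\Omega_a$, each of size $M-N+2$. For $x\in\Omega_a$, define

$$f_B(x)=\beta_a-\sum_{y\in\Omega_a\setminus\{x\}}\gamma(\beta_0+y)+\sum_{k=1}^{N-1}\gamma(\beta_0+x+k/N).$$

This architecture has $P$ parameters and $M$ gates. With $\beta_0=\vartheta$ and $\beta_a=\sum_{y\in\Omega_a}\gamma(\vartheta+y)$, the outputs agree on all of $\Omega$. For all but finitely many $\vartheta$, no gate of $B$ at $x$ has preactivation $\pm(\vartheta+x)$. □

### D.3 Why the other restrictions appear

**Spare gates allow the partner to vary.** Let $\Omega$ lie on two skew lines in $\mathbb R^3$, and let $f_A=\gamma(g)$ with $g$ affine. An affine function can be prescribed independently on the two lines. Let $h_1$ equal $g$ on the first line and $0$ on the second, and put $h_2=g-h_1$. Then $\gamma(h_1)+\gamma(h_2)=f_A$ on $\Omega$, with a different partner for $g$ on each line.

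**Softplus needs the size restriction.** The identity $\sigma(t)=\sigma(\sigma(t+\log2))-\log2$ is a case of Eq. (37) of Anonymous (2026). It replaces one unit by two, neither of which has preactivation $\pm t$ as a function of $t$. Theorem 1 therefore has no direct analogue for larger Softplus competitors.

**ReLU needs conditions on the data.** On a bounded task set, an open set of parameters keeps every ReLU unit strictly active. Such a network is affine on the task. Any hidden layer of width at least two can be mixed by a matrix near the identity, with the inverse applied in the next layer. This changes its units and preserves every output, however many stimuli the task contains.
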